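# The Minimax Order of the Slope Variance in Panel Data Models with Independent Vertical Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust estimators for panel regressions are often compared by their mean squared errors when outliers are scattered at random over the cells. We determine, up to absolute constants, the smallest worst-case asymptotic error that any estimator can have in this setting. The errors are i.i.d. and independent of the regressors. Each is normal with probability $q$ and otherwise follows an unknown law. The number of units tends to infinity with $T\ge2$ periods fixed, and the within variation of the regressors is comparable to their total variation. If the individual effects are normal, with standard deviation $s$ times that of a clean error, the minimax information per cell is of order
$$q^2\min\Big\{1,\ \frac{\log(e/q)}{s^2}+\sqrt{\frac Ts}+Tq^{2/3}\Big\}.$$
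Fixed effects correspond to $s=\infty$. In a short fixed effects panel, the minimax variance therefore grows like $q^{-8/3}$ as $q\to0$, whereas Huber's cross-sectional order is $q^{-2}$. The lower bound comes from an explicit outlier density. It is attained by applying density power divergence scores to single cells or pairs of cells, with a data-driven tuning parameter.

**Keywords:** Density power divergence; Fisher information; Minimax variance; Panel data; Random effects.

## 1 Introduction

Outliers in panel data may be concentrated in a few units or scattered over all of them (Bramati and Croux, 2007). Robust methods for such data include the differencing estimators of Aquaro and Čížek (2013) and the weighted likelihood estimators of Beyaztas and Bandyopadhyay (2020). Mandal, Beyaztas and Bandyopadhyay (2021) applied the minimum density power divergence estimator (MDPDE) of Basu et al. (1998) to the normal random effects model, and derived its sandwich variance. In their first contamination experiment, randomly chosen errors are replaced by draws from another distribution. Such outliers are independent of the regressors, so the slopes can still be estimated at the root-$N$ rate. This leaves the question of how small the variance can be made.

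Without individual effects the answer is classical. Huber (1964) found the least Fisher information in a contaminated normal neighbourhood, and it is of order $q^2$ when a fraction $q$ of the errors is clean. Bickel and Collins (1983) and Collins and Wiens (1985) treated other convex classes of distributions. Donoho and Montanari (2015) studied Huber's estimator when the number of Gaussian regressors is proportional to the sample size. The dependence on $q$ is also the central question in regression with oblivious outliers (Tsakonas et al., 2014; Suggala et al., 2019). For $n$ observations and $K$ Gaussian regressors, d'Orsi, Novikov and Steurer (2021) obtained the optimal squared error $K/(nq^2)$.

These results can be carried to a panel in two ways. Differencing removes the effects, but a difference is clean only with probability $q^2$, so the resulting guarantee is of order $q^{-4}$. Pooling treats the effects as noise and gives $(1+s)^2q^{-2}$, where $s=\sigma_\alpha/\sigma_\varepsilon$. The available lower bound remains $q^{-2}$. Huber's convexity argument does not close this gap, because the law of a unit is a nonlinear function of the error law.

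We close the gap, up to absolute constants, for all $q$, $T$ and $s$. The result concerns the limit $N\to\infty$ with i.i.d. errors, and the two bounds match when the within variation of the regressors is comparable to their total variation. For fixed $T$ and small $q$, the minimax order with fixed effects is $q^{-8/3}$. With normal random effects it is $s^{1/2}q^{-2}$ over a wide range of $s$. To our knowledge, neither the lower bounds nor the upper bounds of these orders were known.

The estimator is built from existing components. Agostinelli and Yohai (2016) used pairs of cells in mixed models, and Ghosh, Agostinelli and Basu (2026) developed a composite density power divergence. Tuning by an estimated variance goes back to Jaeckel (1971); see also Warwick and Jones (2005). We use sample splitting and a Newton step as in Bickel (1982). What is new in the upper bound is the proof that every error law in the neighbourhood admits a score in our family that reaches the minimax order.

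Section 2 sets out the model and Section 3 defines the estimator. Section 4 states the bounds, Section 5 compares them with other methods, and Section 6 concludes. The proofs are in the Appendix.

## 2 Linear Panel Data Models with Random Outliers

Consider i.i.d. units satisfying
$$y_{it}=\mu+x_{it}^\top\beta+\alpha_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,T,\tag{2.1}$$
where $T\ge2$ and $\beta\in\mathbb R^K$. Write $x_i$ for the $T\times K$ matrix of regressors. The errors are independent of $(x_i,\alpha_i)$ and are i.i.d. with law
$$F=q\,N(0,\sigma_\varepsilon^2)+(1-q)\,Q,\qquad 0<q\le1.\tag{2.2}$$
The distribution $Q$ is arbitrary. It need not be symmetric or continuous, or have any moments. The first contamination scheme of Mandal et al. (2021) corresponds to $Q=N(10,1)$.

In the *random effects model*, $\alpha_i\sim N(0,\sigma_\alpha^2)$ is independent of $x_i$, and we put $s=\sigma_\alpha/\sigma_\varepsilon$. In the *fixed effects model*, the law of $\alpha_i$ given $x_i$ is unrestricted, and we put $s=\infty$.

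We assess a sequence of estimators by its worst-case asymptotic mean squared error
$$R(\widehat\beta)=\lim_{B\to\infty}\ \limsup_{N\to\infty}\ \sup\ E\min\{B,\ N\|\widehat\beta-\beta\|^2\}.\tag{2.3}$$
The supremum is over $\beta\in\Theta$, $\mu\in\mathbb R$ and $Q$. When $s=\infty$ it is also over the law of the effects. The total and within variation matrices are
$$\Sigma=E\sum_{t=1}^Tx_{it}x_{it}^\top,\qquad W=E\sum_{t=1}^T(x_{it}-\bar x_i)(x_{it}-\bar x_i)^\top .$$

## 3 Density Power Divergence Scores for Cells and Pairs

Let $\phi_w$ be the $N(0,w^2)$ density and $\phi=\phi_1$. Put $\chi_v(z)=e^{-z^2/(2v^2)}$, with $\chi_\infty\equiv1$.

First relabel the periods of each unit by an independent uniform permutation, and let $m=\max\{2,\lceil T/2\rceil\}$. The first $m$ cells supply the score, and the others are used to locate the individual effect. For a residual vector $r\in\mathbb R^T$, let $r_{(k)}$ be the $k$th smallest of $r_{m+1},\dots,r_T$, with $r_{(0)}=0$. Given $0\le k\le T-m$ and $a\in\mathbb R$, put
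$$z_t=r_t-r_{(k)}-a,\qquad t\le m.$$
The *cell score* and the *pair score* are, respectively,
$$S_t=-\phi_w'(z_t)\qquad\text{and}\qquad S_t=-\frac1m\sum_{t'=1}^m\phi_w'(z_t-z_{t'})\,\chi_v(z_t)\,\chi_v(z_{t'}).\tag{3.1}$$
The tuning parameter $\theta$ consists of the type of score and of $(k,a,v,w)$. We allow $w\in[\sigma_0,\infty)$ and $v\in[\sigma_0,\infty]$, where $\sigma_0>0$ is fixed. In the fixed effects model we keep only the translation invariant scores, namely those with $k\ge1$ and the pair scores with $v=\infty$.

With $\tilde x_{it}=x_{it}-m^{-1}\sum_{t'\le m}x_{it'}$, the estimating function is
$$\Psi_{i,\theta}(\beta)=\sum_{t\le m}\tilde x_{it}\,S_t,\qquad\text{evaluated at } r=y_i-x_i\beta.\tag{3.2}$$

The MDPDE of Mandal et al. (2021) uses the score $\Omega^{-1}z\exp(-\gamma z^\top\Omega^{-1}z/2)$ of a whole unit, where $\Omega$ is the random effects covariance matrix. Up to constant factors, the cell score is its one-period version. Each term of the pair score is the within component of its two-period version, with $\gamma z^\top\Omega^{-1}z=(z_1-z_2)^2/w^2+(z_1^2+z_2^2)/v^2$.

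### 3.1 Choice of the Tuning Parameter

At the true residuals $r_t=\mu+\alpha+\varepsilon_t$, define
$$A_\theta=E\Big(\frac{\partial S_1}{\partial z_1}-\frac{\partial S_1}{\partial z_2}\Big),\qquad V_\theta=\tfrac12E(S_1-S_2)^2.\tag{3.3}$$
The sandwich variance of (3.2) is proportional to $V_\theta/A_\theta^2$. Split the units into halves $\mathcal N_1$ and $\mathcal N_2$, and proceed as follows.

1. Let the pilot $\widetilde\beta$ maximize $\sum_{i\in\mathcal N_1}\phi_{\sigma_0}\{y_{i1}-y_{i2}-(x_{i1}-x_{i2})^\top\beta\}$ over $\Theta$.
2. Estimate (3.3) by averages $\widehat A_\theta,\widehat V_\theta$ over $\mathcal N_1$, using the residuals $y_i-x_i\widetilde\beta$. Choose $\widehat\theta$ measurably so that $\widehat A_\theta^2/(\widehat V_\theta+N^{-1/4})$ is at least half its supremum.
3. Set
$$\widehat\beta=\widetilde\beta+\Big(\widehat A_{\widehat\theta}\sum_{i\in\mathcal N_2}\sum_{t\le m}\tilde x_{it}\tilde x_{it}^\top\Big)^{-1}\sum_{i\in\mathcal N_2}\Psi_{i,\widehat\theta}(\widetilde\beta),\tag{3.4}$$
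with $\widehat\beta=\widetilde\beta$ if the matrix is singular.

The procedure does not use $q$, $Q$ or the value of $\sigma_\alpha$.

## 4 Asymptotic Minimax Risk

We work under the following conditions.

- **(A1)** The data follow the random or fixed effects model of Section 2. The quantities $q,T,s,\sigma_\varepsilon$ and the law of $x_i$ do not depend on $N$.
- **(A2)** $E\|x_i\|^4<\infty$ and $W$ is positive definite.
- **(A3)** $\Theta$ is compact with nonempty interior, and $0<\sigma_0\le\sigma_\varepsilon$.

With the conventions $1/0=\infty$ and $1/\infty=0$, define
$$j=j(q,T,s)=q^2\min\Big\{1,\ \frac{\log(e/q)}{s^2}+\sqrt{\frac Ts}+Tq^{2/3}\Big\}.\tag{4.1}$$

**Theorem 1.** *There is an absolute constant $c>0$ such that, under (A1)–(A3), every sequence of estimators satisfies*
$$R(\widehat\beta)\ \ge\ \frac{c\,\sigma_\varepsilon^2}{j(q,T,s)}\operatorname{tr}(\Sigma^{-1}).$$
*The bound holds already in a submodel in which $\mu$, $Q$ and the law of the effects are known.*

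*Proof.* See Appendix A. ∎

**Theorem 2.** *There is an absolute constant $C$ such that, under (A1)–(A3), the estimator (3.4) satisfies*
$$R(\widehat\beta)\ \le\ \frac{C\,\sigma_\varepsilon^2}{j(q,T,s)}\operatorname{tr}(W^{-1}).$$

*Proof.* See Appendices B and C. ∎

The bounds match whenever $\Sigma$ is at most a constant multiple of $W$. In particular, suppose that the regressors have mean zero and are i.i.d. over time with covariance $\Sigma_x$, as in the simulations of Mandal et al. (2021). Then $\Sigma=T\Sigma_x$ and $W=(T-1)\Sigma_x$, so
$$\inf_{\widehat\beta}R(\widehat\beta)\asymp\frac{\sigma_\varepsilon^2\operatorname{tr}(\Sigma_x^{-1})}{T\,j(q,T,s)},$$
with constants free of $q$, $T$, $s$ and $K$.

*Remark.* The following heuristic explains the powers in (4.1); the proofs do not rely on it. Outliers spread at density $h$ carry information $h^2$ per cell. Further information comes from near coincidences of two clean cells in one unit, which have probability of order $q^2$. If the effect can be located within a window of length $\ell$, outliers imitate such a coincidence with probability of order $h^2\ell$. The total information per cell is then about
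$$h^2+\frac{Tq^4}{h^2\ell}.$$
The distribution of the effects gives a window of length $s$, and the outliers of the unit themselves give one of length $1/(h\sqrt T)$. Minimizing over $h$ produces the last two terms of (4.1). The logarithmic term arises because a normal effect can be partly deconvolved.

## 5 Comparisons

### 5.1 Short Panels

Table 1 gives the order of $1/j$ for fixed $T$ as $q\to0$. Here and below, $\lambda=\log(e/q)$.

**Table 1.** Minimax variance factor in short panels.

| Individual effects | Order of $1/j$ |
|---|---|
| $s\lesssim\lambda^{1/2}$ | $q^{-2}$ |
| $\lambda^{1/2}\lesssim s\lesssim\lambda^{2/3}$ | $q^{-2}s^2/\lambda$ |
| $\lambda^{2/3}\lesssim s\lesssim q^{-4/3}$ | $q^{-2}s^{1/2}$ |
| $s\gtrsim q^{-4/3}$, or fixed effects | $q^{-8/3}$ |

At $s=1/q$, for example, the differencing and pooling guarantees are both $q^{-4}$, while the minimax order is $q^{-5/2}$.

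The random effects assumption improves the order exactly when $s=o(q^{-4/3})$. This remains true when $\bar x_i=0$ for every unit, although the generalized least squares and within estimators then coincide.

### 5.2 Longer Panels

With fixed effects, $j=\min\{q^2,Tq^{8/3}\}$. Huber's order $q^{-2}$ is therefore attainable exactly when $T\gtrsim q^{-2/3}$. At this threshold a unit has only about $q^{1/3}$ clean cells on average. For small $q$, the effects thus cease to matter well before a typical unit contains a clean observation.

### 5.3 Weighting Whole Units

Suppose that $Ex_i=0$. Consider the MDPDE slope equation with $\gamma>0$ fixed, and with $\mu$ and $\Omega$ held at their clean values. Take $Q=N(y_0,\sigma_\varepsilon^2)$ and let $y_0\to\infty$. By dominated convergence, units containing an outlier drop out of both matrices of the sandwich formula. Each matrix tends to $q^T$ times its clean value, so the variance tends to $q^{-T}$ times its clean value. This is the propagation of outliers described by Alqallaf et al. (2009). By contrast, the factor $1/j$ in Theorem 2 is at most $q^{-8/3}$ for every $T$.

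## 6 Conclusions

We have found the asymptotic minimax order of the slope variance in panels with i.i.d. contaminated normal errors, for regressors whose within and total variation are comparable. Density power divergence scores attain this order when they are applied to cells or pairs and tuned by their estimated variance. No other method can improve the worst case by more than a constant factor.

The constants have not been optimized, and the regimes of Table 1 separate only when $q$ is small. Exact constants, finite-sample upper bounds and time-invariant regressors are not covered here.

## Appendix

We take $\sigma_\varepsilon=1$. A change of units multiplies the term $N^{-1/4}$ in Section 3.1 by a constant, which does not affect the argument. In Appendices A and B, $c$ and $C$ denote positive absolute constants that may change from line to line. Fourier transforms are $\widehat f(\xi)=\int e^{i\xi x}f(x)\,dx$. Note that $q\lambda\le1$.

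### A Proof of Theorem 1

For a smooth density $f$ and $\alpha\sim N(0,s_0^2)$, put
$$p(y)=E\prod_{t=1}^Tf(y_t-\alpha),\qquad \mathcal I=\int\frac{\nabla p\,\nabla p^\top}{p}.$$
We shall find a finite $s_0\le s$ and a density $f\ge q\phi$ such that
$$\mathcal I\preceq Cj\,I_T.\tag{A.1}$$

This proves the theorem. Indeed, $f$ is of the form (2.2). If $s<\infty$, raising $s_0$ to $s$ adds independent noise and cannot increase $\mathcal I$. If $s=\infty$, the $N(0,s_0^2)$ law is admissible for the effects. In either case, the submodel in which only $\beta$ is unknown is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6), with nonsingular information $J\preceq Cj\Sigma$. By the local asymptotic minimax theorem (ibid., Theorem 8.11), the limiting maximum risk is at least $E\min\{B,\|N(0,J^{-1})\|^2\}$. This tends to $\operatorname{tr}(J^{-1})$ as $B\to\infty$.

The choice $f=\phi_{1/q}\ge q\phi$ and $s_0=0$ gives $\mathcal I=q^2I_T$. We may therefore assume that $j\le c_0q^2$ for a small absolute constant $c_0$, so that
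$$\lambda/s^2+\sqrt{T/s}+Tq^{2/3}=j/q^2\le c_0.$$
The construction below cancels the clean component at low frequencies, a device familiar from lower bounds such as those of Cai and Jin (2010). Step 4 adapts the second moment calculation for mixtures (Ingster and Suslina, 2003).

**Step 1: Parameters.** Fix a real even Schwartz function $\kappa$ with $0\le\widehat\kappa\le1$ and $\widehat\kappa=1$ on $[-2,2]$. Set
$$s_0=\min\Big\{s,\frac{q^{-4/3}}{100\,T}\Big\},\qquad b=\frac{4\sqrt\lambda}{s_0},\qquad h=12\|\kappa\|_\infty\,qb+q\Big(\frac T{s_0}\Big)^{1/4}.$$
For small $c_0$ we have
$$s_0\ge T,\qquad h^2\le Cj,\qquad Th^2s_0^2\le\tfrac1{100}.\tag{A.2}$$
The first bound follows from $\sqrt{T/s_0}=\max\{\sqrt{T/s},\,10Tq^{2/3}\}$. The second follows from the same identity and $\lambda/s_0^2\le\lambda/s^2+CTq^{2/3}$. For the third,
$$Th^2s_0^2\le CTq^2\lambda+2q^2(Ts_0)^{3/2}\le Cc_0+0.002.$$
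Since $h\ge q(T/s_0)^{1/4}$ and $T\le s_0\le q^{-4/3}/T$, we also have
$$\frac{Tq^4}{h^2s_0}\le h^2,\qquad\frac q{hs_0}\le\frac1T,\qquad\frac{Tq^2}h\le T^{1/2}q^{2/3}\le1.\tag{A.3}$$

**Step 2: The error density.** Let $\omega_0(x)=b\,\kappa(bx)\,e^{-x^2/(2s_0^2)}$. For a standard normal $Z$,
$$\widehat\omega_0(\xi)=E\,\widehat\kappa\{(\xi+Z/s_0)/b\}\in[0,1].$$
When $|\xi|\le b$, this is at least $1-P(|Z|>bs_0)\ge1-\eta$, where $\eta=e^{-b^2s_0^2/2}=(q/e)^8$. Define
$$\omega=\frac{\phi*\omega_0}{\widehat\omega_0(0)},\qquad d=\phi-\omega,\qquad g=\phi_{1/h},\qquad f=g+qd.$$
Then $\int d=0$, and
$$|\widehat d\,|\le\widehat\phi\ \text{ on }\mathbb R,\qquad|\widehat d\,|\le2\eta\,\widehat\phi\ \text{ on }[-b,b].\tag{A.4}$$
By the definition of $h$ and (A.2),
$$q|\omega(x)|\le2\|\kappa\|_\infty\,qb\,e^{-x^2/(4s_0^2)}\le g(x)/2.$$
Hence $f$ is a density and $f-q\phi=g-q\omega\ge g/2$.

By (A.2), $\int|\omega_0|e^{4h^2x^2}dx\le\|\kappa\|_1$. Convolving with $\phi$ and $\phi'$, and using $(x+x')^2\le2x^2+2x'^2$, gives
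$$\|d\|_\infty+\|d'\|_\infty+\int(|\omega|+|d|+|d'|)\,e^{2h^2x^2}dx\le C.\tag{A.5}$$

**Step 3: A lower bound for $p$.** We have $\log f\ge\log g-2q|\omega|/g$, and $\int|\omega|/g\le C/h$ by (A.5). The density of $\alpha$ is at most $1/s_0$. Thus (A.2) and (A.3) give, for every real $y$,
$$E\log f(y-\alpha)\ge\log g(y)-\frac{h^2s_0^2}2-\frac{Cq}{hs_0}\ge\log g(y)-\frac CT.$$
Jensen's inequality yields $p\ge c\,g^{\otimes T}$. Therefore, for $z\in\mathbb R^T$,
$$z^\top\mathcal Iz\le C\,\big\|z^\top\nabla p/g^{\otimes T}\big\|^2_{L^2(g^{\otimes T})}.$$

**Step 4: An orthogonal expansion.** The functions
$$e_\alpha=f(\cdot-\alpha)/g-1,\qquad\dot e_\alpha=f'(\cdot-\alpha)/g$$
have mean zero under $g$. Expanding the product in $\nabla p$, we obtain
$$\frac{z^\top\nabla p}{g^{\otimes T}}=\sum_{\mathcal S\subseteq\{1,\dots,T\}}\ \sum_{t\in\mathcal S}z_t\,E\Big[\dot e_\alpha(y_t)\prod_{t'\in\mathcal S\setminus\{t\}}e_\alpha(y_{t'})\Big].$$
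Terms with different sets $\mathcal S$ are orthogonal. Let $\alpha'$ be an independent copy of $\alpha$, and take inner products in $L^2(g)$. If $|\mathcal S|=k+1$, the expectation in the display has squared norm
$$E\big[\langle\dot e_\alpha,\dot e_{\alpha'}\rangle\langle e_\alpha,e_{\alpha'}\rangle^k\big]\ge0.$$
Apply the Cauchy–Schwarz inequality to the inner sum, and use $k+1\le2^k$. This gives
$$\|\mathcal I\|_{\rm op}\le C\,E\big[\langle\dot e_\alpha,\dot e_{\alpha'}\rangle\,(1+2\langle e_\alpha,e_{\alpha'}\rangle)^{T-1}\big].$$

Introduce the positive semidefinite kernels in $(\alpha,\alpha')$
$$\Gamma=\int\frac{g(y-\alpha)g(y-\alpha')}{g(y)}dy-1=e^{h^2\alpha\alpha'}-1,\qquad\Delta=q^2\int\frac{d(y-\alpha)d(y-\alpha')}{g(y)}dy,$$
$$\dot\Gamma=\partial_\alpha\partial_{\alpha'}\Gamma=h^2(1+h^2\alpha\alpha')e^{h^2\alpha\alpha'},\qquad\dot\Delta=q^2\int\frac{d'(y-\alpha)d'(y-\alpha')}{g(y)}dy.$$
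In the positive semidefinite order, the parallelogram identity gives
$$\langle e_\alpha,e_{\alpha'}\rangle\preceq2\Gamma+2\Delta,\qquad\langle\dot e_\alpha,\dot e_{\alpha'}\rangle\preceq2\dot\Gamma+2\dot\Delta.$$
Products of positive semidefinite kernels are positive semidefinite, so $1+4\Gamma+4\Delta\preceq(1+\Gamma)^4(1+4\Delta)$. Such kernels have nonnegative expectation at $(\alpha,\alpha')$. Hence
$$\|\mathcal I\|_{\rm op}\le C\,E\big[(\dot\Gamma+\dot\Delta)\,X\,(1+4\Delta)^{T-1}\big],\qquad X=e^{4(T-1)h^2\alpha\alpha'}.\tag{A.6}$$
The Gaussian bounds in the next step, together with (A.2), justify these integrations.

**Step 5: Bounding (A.6).** Put $\rho=\alpha^2+\alpha'^2$. By (A.5) and the Cauchy–Schwarz inequality, $|\Delta|+|\dot\Delta|\le C(q^2/h)e^{h^2\rho/2}$. As $Tq^2/h\le1$,
$$X\le e^{2Th^2\rho},\qquad X\,\big|(1+4\Delta)^{T-1}-1\big|\le C\,\frac{Tq^2}h\,e^{3Th^2\rho}.\tag{A.7}$$
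We split (A.6) into three terms.

*The term containing $\dot\Gamma$.* Since $|\dot\Gamma|\le h^2e^{h^2\rho}$, it is at most $Ch^2Ee^{4Th^2\rho}\le Ch^2$.

*The term $E[\dot\Delta X\{(1+4\Delta)^{T-1}-1\}]$.* We have $g(y)^{-1/2}\le Ch^{-1/2}e^{h^2(y-\alpha)^2/2}e^{h^2\alpha^2/2}$. Young's convolution inequality therefore gives
$$E\big[|\dot\Delta|e^{3Th^2\rho}\big]\le\frac{Cq^2}h\,\big\|d'(x)e^{h^2x^2/2}\big\|_1^2\ \big\|\phi_{s_0}(x)e^{4Th^2x^2}\big\|_2^2\le\frac{Cq^2}{hs_0}.$$
By (A.7) and (A.3), this term is at most $CTq^4/(h^2s_0)\le Ch^2$.

*The term $E[\dot\Delta X]$.* It equals $q^2\int\Pi/g$, where $\Pi(y)=E[d'(y-\alpha)d'(y-\alpha')X]$. Expanding $X$ in a power series shows that $\Pi\ge0$, and (A.5) gives $\int\Pi(y)e^{h^2y^2}dy\le C$. With $\tau=4(T-1)h^2s_0^2\le1/25$, a Gaussian integral gives
$$E\big[e^{i\xi(\alpha-\alpha')}X\big]=(1-\tau^2)^{-1/2}e^{-s_0^2\xi^2/(1+\tau)}.$$
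By Plancherel's identity and (A.4), treating $|\xi|\le b$ and $|\xi|>b$ separately,
$$\int\Pi\le C\int\xi^2|\widehat d(\xi)|^2e^{-s_0^2\xi^2/2}\,d\xi\le C\eta\le Cq^8.$$
The Cauchy–Schwarz inequality now gives $q^2\int\Pi/g\le Cq^6/h$. This is at most $Ch^2$, because $h\ge q^2$ by (A.3).

Thus $\|\mathcal I\|_{\rm op}\le Ch^2\le Cj$, which is (A.1). ∎

### B Existence of a Good Score

**Proposition.** *There is an absolute constant $c_*>0$ with the following property. Put $h=c_*\sqrt{j(q,T,s)}$. For every $\mu$ and every $F$ of the form (2.2), some permitted $\theta$ with $v,w\ge1$ satisfies $A_\theta^2>h^2(V_\theta+h^6)$.*

The central argument, Step 2, is a localized heat kernel version of the Hardy–Littlewood inequality $\int f^4\le C\int\xi^2|\widehat f|^4$ (Titchmarsh, 1948, Chapter IV).

*Proof.* Let $0<h\le c_1q$, where $c_1\le1/8$ is a sufficiently small absolute constant. The constants $c,C$ below do not depend on $c_1$. Suppose that
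$$A_\theta^2\le h^2(V_\theta+h^6)\quad\text{for all permitted }\theta\text{ with }v,w\ge1.\tag{B.1}$$
We show that $h^2\ge cj$. Since $j\le q^2$, this proves the proposition for small $c_*$.

**Preliminaries.** Let $L(\ell)=\sup_xF[x-\ell,x+\ell]$, with $L(\infty)=1$, and put $M=L(1)\ge q/2$. Covering by intervals gives
$$L(u)\le\lceil u/\ell\rceil\,L(\ell),\qquad\|F*\phi_u\|_\infty\le CL(u)/u.\tag{B.2}$$
Translate $F$, absorbing the shift in $\mu$, so that $F[-1,1]\ge M/2$. We make no further use of (2.2).

For each $(k,a)$ we can write $z_t=\zeta+\varepsilon_t$, where $\zeta$ is independent of $\varepsilon_1,\dots,\varepsilon_m$. Call $\ell\in[1,\infty)$ *attainable* if $P(|\zeta|\le\ell)\ge1/2$ for some $(k,a)$, with $k\ge1$ in the fixed effects model.

We use the relations $\partial_w\phi_w=w\phi_w''$ and $(\phi_w')^2\le w^{-3}\phi_w$. We also use the following fact. If $1\le U\le1/h$ and a smooth function $H\ge0$ satisfies
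$$-H'(w)\le Ch\,w^{-1/2}\{H(w)+h^3\}^{1/2}+H(w)/U\quad\text{on }[1,U],\tag{B.3}$$
then
$$H(w)\le C\{H(U)+h^2U\}\quad\text{on }[1,U].\tag{B.4}$$
Indeed, $Y=(H+h^3)^{1/2}$ satisfies $-Y'\le Chw^{-1/2}+Y/U$, and Grönwall's inequality applies.

**Step 1: Cell scores.** Let $H(w)=E\phi_w(z_1)$. The cell score has $A_\theta=-H'(w)/w$ and $V_\theta\le2w^{-3}H(w)$. So (B.1) implies (B.3) with $U=1/h$. Since $H(w)\le1/w$, we conclude that
$$E\phi_w(\zeta+\varepsilon_1)\le Ch\qquad\text{for all }w\ge1\text{ and all }a.\tag{B.5}$$
Taking $w=\ell$ and varying $a$, we obtain
$$L(\ell)\le Ch\ell\qquad\text{for every attainable }\ell.\tag{B.6}$$
Because $L(\ell)\ge q/2$ and $c_1$ is small, every attainable $\ell$ exceeds $2$.

**Step 2: Pair scores.** We claim that
$$Tq^4\le Ch^3L(\ell)\qquad\text{if }\ell\text{ is attainable or }\ell=\infty.\tag{B.7}$$
Put $U=L(\ell)/h$ and $v=\max\{\ell,U\}$. Then $4\le U\le1/h$. For finite $\ell$, (B.6) gives $v\le C\ell$. In both cases, (B.2) therefore gives
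$$L(v)\le ChU,\qquad\|F*\phi_U\|_\infty\le Ch.\tag{B.8}$$

Use the $(k,a)$ that attains $\ell$; the choice is irrelevant if $\ell=\infty$. Define the random measure $\nu(de)=\chi_v(\zeta+e)F(de)$, so that $\nu\le F$, and let $g_u=\nu*\phi_u$. Write $D=z_1-z_2$, $\chi_{12}=\chi_v(z_1)\chi_v(z_2)$ and $u=w/\sqrt2$. Set
$$H(w)=E[\phi_w(D)\chi_{12}]=E\|g_u\|_2^2,\qquad\mathcal E(w)=-E[\phi_w''(D)\chi_{12}]=E\|g_u'\|_2^2.$$
Then $H'(w)=-w\,\mathcal E(w)$.

The kernel $\psi=-\phi_w'(D)\chi_{12}$ of the pair score is antisymmetric. Hence $A_\theta=\frac12E(\partial_1-\partial_2)\psi$. Using $D\phi_w'(D)=-w^2\phi_w''(D)-\phi_w(D)$, we find
$$A_\theta=\mathcal E+\frac{w^2\mathcal E-H}{2v^2}\ \ge\ \mathcal E-\frac H{U^2}.\tag{B.9}$$

We first bound $H$. We have $V_\theta\le2E\psi^2\le2w^{-3}H$, so (B.1) and (B.9) imply (B.3). Also $\nu(\mathbb R)\le CL(v)$, and (B.8) gives
$$H(U)\le\|F*\phi_U\|_\infty\,E\nu(\mathbb R)\le Ch^2U.$$
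By (B.4),
$$H(w)\le Ch^2U,\qquad1\le w\le U.\tag{B.10}$$

Next we sharpen the variance bound. Given $(\zeta,\varepsilon_1)$, the $m-1$ terms of $S_1$ with $t'\neq1$ are i.i.d. with mean $-\chi_v(z_1)g_w'(\varepsilon_1)$. Since $g_w'=g_u'*\phi_u$, Jensen's inequality and (B.2) give
$$E\int(g_w')^2\,dF\le E\int(g_u')^2\,(F*\phi_u)\,dx\le CM\mathcal E.$$
As $m\ge T/2$,
$$V_\theta\le2ES_1^2\le C\Big(\frac H{Tw^3}+M\mathcal E\Big).$$
Together with (B.1) and (B.9), this yields
$$\mathcal E\le Ch\sqrt{\frac H{Tw^3}}+Ch\sqrt{M\mathcal E}+h^4+\frac H{U^2}.$$
Now use $Ch\sqrt{M\mathcal E}\le\mathcal E/2+C^2h^2M/2$, the bound (B.10), and $h^4\le h^2/U$. We get
$$\mathcal E(w)\le Ch^2\big\{(U/T)^{1/2}w^{-3/2}+M+U^{-1}\big\},\qquad1\le w\le U.\tag{B.11}$$

Finally, let $G(w)=Eg_w(0)$. The choice of $(k,a)$ and the bound $F[-1,1]\ge M/2$ give $G(1)\ge cM$. By (B.8), $G(U)\le Ch$. Since $g_w''=g_u'*\phi_u'$ and $\|\phi_u'\|_2\le Cw^{-3/2}$,
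$$|G'(w)|=w\,|Eg_w''(0)|\le Cw^{-1/2}\mathcal E(w)^{1/2}.$$
Integrate over $[1,U]$, using (B.11) and $\int_1^\infty w^{-5/4}dw<\infty$. The result is
$$M\le Ch\big\{1+(U/T)^{1/4}+\sqrt{MU}\big\}\le Ch+Ch(U/T)^{1/4}+C\sqrt{hM}.$$
Since $h\le2c_1M$, the first and last terms can be absorbed on the left. Hence $Tq^4\le Ch^4U$, which is (B.7).

**Step 3: Centring at an order statistic.** Let $n=T-m$. If $n\le9$, then $T\le19$, and (B.7) with $\ell=\infty$ gives $h^2\ge cTq^{8/3}$.

Suppose that $n>9$. Let $\ell$ be the smallest of $1,2,4,\dots$ with $L(\ell)>3/\sqrt n$, and choose $x$ with $F[x-\ell,x+\ell]>3/\sqrt n$. Among $\varepsilon_{m+1},\dots,\varepsilon_T$, let $N_-$ count the values below $x-\ell$, and let $N_+$ count those at most $x+\ell$. Since $EN_+-EN_->3\sqrt n$, there is an integer $k\in[1,n]$ with
$$EN_-+\sqrt n\le k\le EN_+-\sqrt n.$$
Both counts have variance at most $n/4$, so Chebyshev's inequality gives $P(N_-<k\le N_+)\ge1/2$. On this event the $k$th smallest of these errors lies in $[x-\ell,x+\ell]$. Thus $\ell$ is attainable, with this $k$ and $a=-x$.

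By Step 1, $\ell>2$. Minimality then gives $L(\ell)\le2L(\ell/2)\le6/\sqrt n\le C/\sqrt T$, and (B.7) gives $T^{3/2}q^4\le Ch^3$. So, for every $T$,
$$h^2\ge c\,q^2\cdot Tq^{2/3}.\tag{B.12}$$
This completes the proof for fixed effects.

**Step 4: Random effects.** Let $s<\infty$. With $k=0$ and $a=\mu$, the length $\ell=1+s$ is attainable. Step 1 then forces $s>1$, and (B.6) and (B.7) give $Tq^4\le Ch^4s$. That is,
$$h^2\ge c\,q^2\sqrt{T/s}.\tag{B.13}$$
It remains to show that
$$h^2\ge c\,q^2\lambda/s^2.\tag{B.14}$$
If $s>q^{-1/2}$, then $\lambda/s^2\le Cs^{-1/2}$ and (B.13) suffices. So suppose that $1<s\le q^{-1/2}$.

Put $f_*=F*\phi_{\sqrt2s}$. The cell score with $k=0$ and $w=s$ has $E\phi_w(z_1)=f_*(a-\mu)$ and $A_\theta=-f_*''(a-\mu)$. By (B.5), (B.1) and $hs\le1$,
$$\|f_*\|_\infty\le Ch,\qquad\|f_*''\|_\infty\le C(h/s)^{3/2}.$$
Let $b=\min\{1,\sqrt\lambda/(2s)\}$, and let $J_b(x)=(1-\cos bx)/(\pi bx^2)$ be the Fejér density. Its Fourier transform is supported in $[-b,b]$, so Bernstein's inequality gives $\|J_b^{(l)}\|_1\le b^l$. From $\widehat F(\xi)=e^{s^2\xi^2}\widehat f_*(\xi)$ we obtain
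$$F*J_b=f_**J_b+\sum_{l\ge1}\frac{(-s^2)^l}{l!}\,f_*''*J_b^{(2l-2)}.$$
Since $J_b\ge cb$ on $[-1,1]$,
$$c\,qb\le(F*J_b)(0)\le Ch+s^2e^{s^2b^2}\|f_*''\|_\infty\le Ch\big\{1+(hs)^{1/2}(e/q)^{1/4}\big\}\le Ch.$$
The last step uses $hs\le q^{1/2}$. As $c_1$ is small, this forces $b<1$, and (B.14) follows.

Adding (B.12)–(B.14) gives $h^2\ge cj$. ∎

### C Proof of Theorem 2

In this appendix, the symbols $O$, $O_P$ and $o_P$ are uniform over the parameters in the supremum (2.3). They may depend on $q,T,s,\sigma_0,\Theta$ and the law of $x_i$.

In the fixed effects model all the statistics used are translation invariant, so we may set $\mu+\alpha_i=0$. In both models the true residuals are then independent of $x_i$. The random relabelling of periods gives
$$W_m:=E\sum_{t\le m}\tilde x_{it}\tilde x_{it}^\top=\frac{m-1}{T-1}\,W\succeq\frac W3.$$

**Step 1: The pilot.** Let $D_x=x_{i1}-x_{i2}$, so that $ED_xD_x^\top=2W/(T-1)$. Denote the expected pilot criterion for one unit by $\mathbb M$. By Fourier inversion,
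$$\mathbb M(\beta)-\mathbb M(\beta+\delta)=E\int\{1-\cos(\xi D_x^\top\delta)\}\,\rho_F(\xi)\,d\xi,\qquad\rho_F(\xi)=\frac{e^{-\sigma_0^2\xi^2/2}|\widehat F(\xi)|^2}{2\pi}.$$
Here
$$0\le\rho_F(\xi)\le e^{-\sigma_0^2\xi^2/2},\qquad\int\rho_F=E\phi_{\sigma_0}(\varepsilon_1-\varepsilon_2)\ge q^2\phi_{\sqrt3}(0).$$
The functions $\rho$ satisfying these two constraints form a weakly compact subset of $L^1$. For any $z_0$, the integral $\int z^{-2}(1-\cos\xi z)\rho(\xi)\,d\xi$, extended by continuity at $z=0$, is positive and jointly continuous on the product of this set and $[-z_0,z_0]$. It is therefore bounded away from zero there.

Restrict the expectation to a ball on which $D_x$ has a positive definite second moment matrix. As $\Theta$ is bounded, we obtain
$$\mathbb M(\beta)-\mathbb M(\beta+\delta)\ge c'\|\delta\|^2\qquad\text{for }\beta+\delta\in\Theta,$$
with $c'>0$ independent of $F$.

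The criterion is Lipschitz in $\delta$ with constant $O(\|D_x\|)$. Its empirical process increments over $\|\delta\|\le\delta_0$ consequently have expected supremum $O(\delta_0)$. The rate theorem for M-estimators (van der Vaart, 1998, Theorem 5.52 and Corollary 5.53) then gives $\widetilde\beta-\beta=O_P(N^{-1/2})$. The bound is uniform, since its proof uses only these two estimates.

**Step 2: The selected score.** The scores (3.1) and their first two derivatives in $z$ are bounded uniformly in $\theta$. The functions averaged in (3.3) are computed from $(r,\theta)$ by a bounded number of arithmetic operations, exponentials and comparisons. Such classes are VC-subgraph (Anthony and Bartlett, 1999, Theorem 8.14). For a bounded VC-subgraph class, the expected largest deviation between empirical and true means is $O(N^{-1/2})$ under every distribution (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

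Order statistics are Lipschitz, so replacing $\beta$ by $\widetilde\beta$ adds $O_P(N^{-1/2})$. Thus
$$\sup_\theta\big(|\widehat A_\theta-A_\theta|+|\widehat V_\theta-V_\theta|\big)=O_P(N^{-1/2}).$$
Consequently, uniformly in $\theta$,
$$\frac{|\widehat A_\theta|}{(\widehat V_\theta+N^{-1/4})^{1/2}}=\{1+o_P(1)\}\frac{|A_\theta|}{(V_\theta+N^{-1/4})^{1/2}}+o_P(1).$$
Let $h=c_*\sqrt j$, $A=A_{\widehat\theta}$ and $V=V_{\widehat\theta}$. Eventually $N^{-1/4}\le h^6$. The proposition of Appendix B then shows that, with probability tending to one,
$$A^2\ge\tfrac14h^2\,(V+N^{-1/4}).\tag{C.1}$$

**Step 3: The Newton step.** Condition on $\mathcal N_1$ and put $\delta=\widetilde\beta-\beta$. For a unit in $\mathcal N_2$, the centred residuals at $\widetilde\beta$ are $\zeta_\delta+\varepsilon_t-x_t^\top\delta$ for $t\le m$. Here $(x,\zeta_\delta)$ is independent of $\varepsilon=(\varepsilon_1,\dots,\varepsilon_m)$, and $|\zeta_\delta-\zeta|\le\|x\|\,\|\delta\|$. Regarding $S_t$ as a function of $z$, Taylor's formula gives
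$$\Psi(\widetilde\beta)=\sum_{t\le m}\tilde x_t\,S_t(\zeta_\delta\mathbf 1+\varepsilon)-\sum_{t,t'\le m}\tilde x_t\,\partial_{t'}S_t(\zeta\mathbf 1+\varepsilon)\,x_{t'}^\top\delta+O(\|x\|^3\|\delta\|^2).$$
The errors are exchangeable and $\sum_t\tilde x_t=0$. Hence the first sum has mean zero and the second has mean $AW_m\delta$. For the same reasons,
$$E\Psi(\beta)=0,\qquad\operatorname{Var}\Psi(\beta)=VW_m.$$
By (A2), $E\|\Psi(\widetilde\beta)-\Psi(\beta)\|^2=O(\|\delta\|^2)$. Writing $\overline\Psi$ for the average over $\mathcal N_2$, we conclude that
$$\overline\Psi(\widetilde\beta)=\overline\Psi(\beta)-AW_m\delta+O_P(N^{-1}).$$

The matrix in (3.4), divided by $|\mathcal N_2|$, equals $AW_m+O_P(N^{-1/2})$. On the event (C.1) we have $|A|\ge hN^{-1/8}/2$. Therefore
$$\widehat\beta-\beta=(AW_m)^{-1}\,\overline\Psi(\beta)+o_P(N^{-1/2}).$$
On the same event, the leading term has conditional mean squared norm
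$$\frac{V\operatorname{tr}(W_m^{-1})}{A^2\,|\mathcal N_2|}\le\frac{12\operatorname{tr}(W^{-1})}{h^2\,|\mathcal N_2|}.$$
The loss in (2.3) is bounded and uniformly continuous, so neither the remainder nor the complement of (C.1) contributes in the limit. Since $N/|\mathcal N_2|\to2$,
$$R(\widehat\beta)\le\frac{24}{c_*^2\,j(q,T,s)}\operatorname{tr}(W^{-1}).\qquad∎$$
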